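\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\cnt}{\mathfrak{n}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\dn}{\partial_{\nu}}

\begin{document}
\title{Multiple measurements for a Robin inclusion: spectrum of the shape Hessian at almost every smooth boundary, and saturation at analytic ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether additional measurements reduce the degree of ill-posedness of recovering an inclusion with a constant positive Robin coefficient from Cauchy data of harmonic functions, in dimension $d=2,3$.
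The answer is given in terms of the eigenvalues $\lambda_j$ of the shape Hessian of the least-squares functional at the true inclusion.
First, for any $M$ linearly independent inputs and almost every smooth inclusion, in a sense akin to prevalence, each input asymptotically contributes as many eigenvalues as a single input can.
For a planar conductor conformally equivalent to $\{\varrho<|z|<1\}$, this is the exact law $\lambda_j^{1/j}\to\varrho^{1/M}$.
Second, with all measurements, $\log(1/\lambda_j)=j^{1/(2d-2)+o(1)}$ for almost every smooth inclusion, whereas finitely many measurements always give at least $cj^{1/(d-1)}$.
Third, the gain saturates at analytic boundaries, where the latter bound holds even with all measurements.
As a nonlinear consequence, we determine the metric entropy of the data, up to constants for $M$ inputs and up to a power of $\log\log(1/\varepsilon)$ for the full Dirichlet-to-Neumann map.
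\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a conductor $\Omega=D\setminus\overline\omega\subset\mathbb R^d$, $d\in\{2,3\}$, whose outer boundary $\Sigma=\partial D$ can be reached and whose inner boundary $\Gamma=\partial\omega$ is unknown.
A voltage $f$ on $\Sigma$ generates the potential $u=u_f$ given by
\begin{equation}\label{eq:state}
-\Delta u=0\quad\text{in }\Omega,\qquad u=f\quad\text{on }\Sigma,\qquad \dn u+\alpha u=0\quad\text{on }\Gamma,
\end{equation}
where $\alpha>0$ is a known constant and $\nu$ points out of $\Omega$.

\begin{problem}\label{prob}
Recover $\Gamma$ from the inputs $f_1,\dots,f_M$ and the currents $g_i=\dn u_{f_i}|_\Sigma$.
\end{problem}

One measurement may fail to determine a Robin boundary, as Cakoni and Kress showed in \cite{CK07}.
Bacchelli \cite{Bac09} and Pagani and Pierotti \cite{PP09} proved that two suitable measurements suffice, and Sincich \cite{Sin10} obtained logarithmic stability from two.
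For unknown boundaries of several types, Di Cristo and Rondi \cite{DR03}, following Mandache \cite{Man01}, proved that exponential instability persists with all measurements.
Koch, R\"uland and Salo \cite{KRS21} derived such instability in great generality from upper bounds on singular values and entropy numbers.
In shape optimization, the instability appears as compactness of the shape Hessian \cite{EH05,ADEK07}.

These results suggest that little is gained beyond two measurements.
Yet Afraites and Rabago \cite{AR24}, who proved compactness of the Hessian for Problem \ref{prob}, observed numerically that reconstructions, especially of concave parts, keep improving with a third and a fourth input (see also \cite{ECAR26}).
They interpreted this as a reduction of the ill-posedness.
Compactness cannot confirm or refute that interpretation. One needs lower bounds for the eigenvalues $\lambda_1\geqslant\lambda_2\geqslant\cdots$ of the Hessian, and their dependence on $M$.
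We are not aware of earlier bounds of this kind.

The present work establishes the following.
\begin{itemize}
\item[(i)] For fixed linearly independent inputs and almost every smooth inclusion, \emph{no measurement is redundant}: $M$ inputs resolve asymptotically $M$ times as many deformations as one (Theorem \ref{thm:finite}). If $\Omega$ is planar and conformally equivalent to $\{\varrho<|z|<1\}$, then
\[
\lim_{j\to\infty}\lambda_j^{1/j}=\varrho^{1/M}.
\]
\item[(ii)] With all measurements, \emph{the exponent changes}. At noise level $e^{-N}$, finitely many inputs resolve $O(N^{d-1})$ independent deformations. For almost every smooth inclusion, the full data resolve $N^{2(d-1)}$, up to logarithms. These can be supported in any prescribed patch of the boundary, for instance at the bottom of a concavity (Theorem \ref{thm:all}).
\item[(iii)] If $\Gamma$ is analytic, the full data resolve only $O(N^{d-1})$ deformations (Theorem \ref{thm:all}). Thus computations on circles or spheres cannot reveal (i) or (ii).
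\item[(iv)] In any $C^k$ ball of shapes, $k\geqslant3$, the logarithm of the number of inclusions distinguishable at noise level $e^{-N}$ is of order $MN^d$ for $M$ independent inputs, and is $N^{2d-1-o(1)}$ for the full data (Corollary \ref{cor:entropy}).
\end{itemize}
Items (i)--(iii) concern the problem linearized at the true inclusion, while (iv) is nonlinear.
The exponent $2d-1$ is the one in the counting argument of \cite{Man01,DR03}, which is therefore sharp here although the unknown has only $d-1$ variables.
For an unknown conductivity, Sarieddine and Jimenez \cite{SJ26} have entropy bounds with exponent $d+1$ from below and $2d-1$ from above.

The mechanism is that small ripples of the true boundary convert rapidly oscillating deformations into slowly varying fields, which reach $\Sigma$.
The physical idea is familiar from structured illumination \cite{Gus00} and multiple scattering \cite{Sim06}.
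We show that the second shape derivative is a pseudodifferential operator whose full symbol separates all the measurements.
Subharmonicity then carries the resulting estimates from special boundaries to almost all of them.
This last step follows the use of Cartan-type estimates in \cite{Bou05}, and Christiansen's use of plurisubharmonic functions for generic resonance counts \cite{Chr05}.

We now specify the admissible shapes.
Put $m=d-1$.
Let $D$ be a bounded smooth domain, and $\omega_0\Subset D$ any non-empty smooth open set with $D\setminus\overline{\omega}_0$ connected.
Let $\nn$ be the unit normal of $\Gamma_0=\partial\omega_0$ pointing out of $\omega_0$.
Choose $r_0>0$ so that $\Gamma_0$ has a tubular neighborhood of radius $3r_0$ with closure in $D$, and set
\[
\U=\{h\in C^\infty(\Gamma_0):\max|h|<r_0\},\qquad \Gamma_h=\{x+h(x)\nn(x):x\in\Gamma_0\}.
\]
The conductor bounded by $\Sigma$ and $\Gamma_h$ is $\Omega_h$.
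Functions on $\Gamma_h$ are identified with functions on $\Gamma_0$.

\begin{definition}\label{def:ae}
A property holds for \emph{almost every} $h\in\U$ if there is a compactly supported Borel probability measure $\mathbb P$ on $\U$ such that, for every $h_0\in\U$, it holds at
\[
h=(1-\tau)h_0+\tau\hat h
\]
for $d\tau\otimes\mathbb P$-almost every $(\tau,\hat h)\in(0,1)\times\U$.
\end{definition}

\begin{remark}
This is a variant of prevalence \cite{HSY92} for convex sets. For Borel sets in finite dimensions it is the Lebesgue notion.
Such a property holds on a $C^\infty$-dense set.
Two such properties hold simultaneously for almost every $h$: use the law of a uniformly random convex combination of independent samples from the two measures.
\end{remark}

Section \ref{sec:form} sets up the cost functionals and the basic estimates, and Section \ref{sec:second} analyzes the second shape derivative.
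Section \ref{sec:finite} treats finitely many measurements and Section \ref{sec:all} the full data.
Section \ref{sec:conclusion} contains closing remarks.

\section{Shape optimization formulation}\label{sec:form}

Throughout, $\HH$ is a subset of $\U$ that is compact in $C^\infty$.
In Sections \ref{sec:form} and \ref{sec:second}, constants are uniform for $h\in\HH$.
Unlabelled norms of functions are $L^2$ norms.

\subsection{Tracking the Neumann data with several inputs}

Let $\Lambda_hf=\dn u_f|_\Sigma$, and let
\[
T_h:L^2(\Sigma)\to L^2(\Gamma_0),\qquad T_hf=u_f|_{\Gamma_h},
\]
be the \emph{transfer operator}.
Given $F=(f_1,\dots,f_M)\in L^2(\Sigma)^M$ and a true shape $h$, the cost functional is
\[
J_F(h')=\frac12\sum_{i=1}^M\|(\Lambda_{h'}-\Lambda_h)f_i\|^2 .
\]
For the full data, we sum over an orthonormal basis of $L^2(\Sigma)$ and write $J_\infty$.
Define
\[
A_hV=\frac{d}{dt}\Big|_{t=0}\Lambda_{h+tV},\qquad A_h^FV=\big((A_hV)f_i\big)_{i=1}^M .
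\]
We measure $A_hV$ in the Hilbert--Schmidt norm, and identify it with its kernel in $L^2(\Sigma\times\Sigma)$.
Since the residuals vanish at $h$, the shape Hessians are
\[
d^2J_F(h)[V,V]=\|A^F_hV\|^2,\qquad d^2J_\infty(h)[V,V]=\|A_hV\|^2 .
\]
Their eigenvalues $\lambda_j$ on $L^2(\Gamma_0)$ are the squares of the singular values $s_j$ of $A_h^F$ and $A_h$.
For a compact operator $A$, we put
\[
\cnt(A;N)=\#\{j:s_j(A)\geqslant e^{-N}\}.
\]

\subsection{The shape gradient and its holomorphic extension}

Let $\eta$ be a cutoff equal to one near $\Sigma$, supported in a collar of $\Sigma$ that avoids the tubular neighborhood of $\Gamma_0$.
Let $\tilde f$ be the harmonic extension of $f$ to $D$, and put $\RR f=\Delta(\eta\tilde f)$.
Then $u_f=\eta\tilde f+\mathcal K_h\RR f$, where $\mathcal K_h$ inverts $-\Delta$ under the homogeneous boundary conditions of \eqref{eq:state}.
Green's formula gives
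\begin{equation}\label{eq:factor}
\Lambda_h-\Lambda_{h'}=\RR^*(\mathcal K_{h'}-\mathcal K_h)\RR .
\end{equation}
By Poincar\'e's inequality, $\mathcal K_h$ is bounded on $L^2$ of the collar, uniformly in $h\in\U$.

The operator $\RR$ is injective, and depends only on $\tilde f$ near a compact subset of $D$.
Approximate $\tilde f$ there by Taylor polynomials of degree $k$ on finitely many small balls.
The error is $O(e^{-ck})\|f\|$, and harmonic polynomials of degree at most $k$ form a space of dimension $O(k^m)$.
Hence the right singular vectors $e_j$ of $\RR$ form an orthonormal basis of $L^2(\Sigma)$ with
\begin{equation}\label{eq:ej}
\|\RR e_j\|\leqslant Ce^{-cj^{1/m}},\qquad \|T_he_j\|_{C^s}\leqslant C_se^{-cj^{1/m}}\quad(s\geqslant0).
\end{equation}
The second bound follows from elliptic regularity, and holds also for $u_{e_j}$ near $\Gamma_h$.

Write $\mathcal L_t=\{x\in\overline\Omega_h:\operatorname{dist}(x,\Gamma_h)\leqslant t\}$.
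Fix $t_0\leqslant r_0$ so that normal coordinates for $\Gamma_h$ are valid up to distance $2t_0$, for all $h\in\HH$.

\begin{lemma}\label{lem:holo}
The map $h\mapsto T_h$ extends holomorphically to a neighborhood $\mathcal O$ of $\U$ in $C^3(\Gamma_0;\mathbb C)$.
If $h\in\HH$, $0<t\leqslant t_0$, and $w$ is complex with $\|w\|_{C^3}\leqslant ct^3$, then $h+w\in\mathcal O$ and
\[
\|T_{h+w}f\|_{C^2}\leqslant C\|u_f\|_{C^3(\mathcal L_t)},
\]
where $u_f$ is the state in $\Omega_h$.
\end{lemma}

\begin{proof}
Extend $w\nn$ constantly along the normals of $\Gamma_0$, and multiply it by a cutoff that equals one on $\Gamma_h$ and is supported within distance $t$ of it.
The resulting field satisfies $\|Z\|_{C^3}\leqslant Ct^{-3}\|w\|_{C^3}$.
For real $w$, the map $\operatorname{id}+Z$ carries $\Omega_h$ to $\Omega_{h+w}$ and respects our identification of the boundaries.

The pullback of \eqref{eq:state} has coefficients analytic in $(DZ,D^2Z)$, and they differ from the original ones only in $\mathcal L_t$.
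The difference between its solution and $u_f$ vanishes on $\Sigma$.
It solves the pulled-back problem with right-hand sides bounded in $C^{0,1/2}\times C^{1,1/2}$ by $C\|u_f\|_{C^3(\mathcal L_t)}$.
Schauder theory and a Neumann series solve this problem in $C^{2,1/2}$, holomorphically in small complex $Z$.
By the identity principle, the trace depends only on $h+w$.
\end{proof}

Let $\kappa=\operatorname{div}_\tau\nu$ and $q=\alpha(\kappa-\alpha)$.
For a function $u$ on $\Gamma_h$, define an operator and its formal adjoint by
\[
B_uv=\nabla_\tau u\cdot\nabla_\tau v+quv,\qquad B_u^*v=-\operatorname{div}_\tau(v\nabla_\tau u)+quv .
\]
Let $\GG$ send $\phi$ to the trace on $\Gamma_h$ of the harmonic function $w$ with $w|_\Sigma=0$ and $\dn w+\alpha w=\phi$ on $\Gamma_h$.
By \cite[Sec.~3.2]{AR24}, the shape derivative $u'$ of the state in the direction $V\nn$ is harmonic, vanishes on $\Sigma$, and has trace
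\begin{equation}\label{eq:uprime}
u'=\GG B_u^*(\beta V),\qquad \beta=-\nn\cdot\nu>0 .
\end{equation}
Green's formula then shows that the transpose $G_h$ of $A_h$ is given by
\begin{equation}\label{eq:grad}
G_h(f\otimes\phi)=-\mathcal J_h\,\big(\nabla_\tau u\cdot\nabla_\tau p+qup\big),\qquad u=T_hf,\quad p=T_h\phi,
\end{equation}
with $\mathcal J_h=\det(I+h\nabla_\tau\nn)>0$.
This is the shape gradient of \cite[Sec.~3.3]{AR24}.
In particular, $(A_h^F)^*\phi=G_h(\sum_if_i\otimes\phi_i)$.
By \eqref{eq:ej},
\begin{equation}\label{eq:Gij}
\|G_h(e_i\otimes e_j)\|_{C^s}\leqslant C_se^{-c(i^{1/m}+j^{1/m})}.
\end{equation}
For $s=0$, Lemma \ref{lem:holo} with $t=t_0$ extends this bound locally uniformly to $\mathcal O$.
Thus $G_h$ and $A_h$ are holomorphic in $h\in\mathcal O$ as bounded operators between the $L^2$ spaces.

\subsection{Estimates for the transfer operator}

The next two lemmas use the frequency function method \cite{GL86}.
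We also need the interior stability of the Cauchy problem \cite[Thm.~1.7]{ARRV09}.
If $\Omega'\subset D$ is a connected open set containing a collar of $\Sigma$, and $E\subset\Omega'$ is compact, there are $C$ and $\vartheta\in(0,1)$ such that
\begin{equation}\label{eq:cauchy}
\sup_E|w|\leqslant C\|\dn w\|_{L^2(\Sigma)}^{\vartheta}\|w\|_{L^2(\Omega')}^{1-\vartheta}
\end{equation}
for all harmonic $w$ in $\Omega'$ that vanish on $\Sigma$.

\begin{lemma}\label{lem:freq}
If $h\in\HH$, $N$ is large and $\|T_hf\|\geqslant e^{-N}\|f\|$, then
\[
\|u_f\|_{C^s(\mathcal L_{1/N})}\leqslant C_sN^{s+d}\|T_hf\|\qquad(s\geqslant0).
\]
\end{lemma}

\begin{proof}
Assume $f\neq0$. Let $\Gamma^t\subset\overline\Omega_h$ be the parallel surface at distance $t$ from $\Gamma_h$, and set
\[
H(t)=\int_{\Gamma^t}u^2,\qquad E(t)=\int_{\Gamma^t}u\,\partial_tu=\int_{\mathcal L_t}|\nabla u|^2+\alpha\int_{\Gamma_h}u^2 .
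\]
Then $H'=2E+O(H)$ and $E'=\int_{\Gamma^t}|\nabla u|^2$.
Rellich's identity for the field $\partial_t$ gives
\[
\int_{\Gamma^t}\big(|\nabla u|^2-2(\partial_tu)^2\big)=\int_{\Gamma_h}\big(|\nabla_\tau u|^2-\alpha^2u^2\big)+O(E)\geqslant-CE .
\]
By the Cauchy--Schwarz inequality, $(E/H)'\geqslant-CE/H$.
Since $H(t_0)\leqslant C\|f\|^2\leqslant Ce^{2N}H(0)$, we have $\int_0^{t_0}E/H\leqslant N+C$.
Hence $E/H\leqslant CN$ on $[0,t_0/2]$, and $H\leqslant CH(0)$ on $[0,4/N]$.
Local elliptic estimates at scale $1/N$ complete the proof.
\end{proof}

\begin{lemma}\label{lem:T}
For $h\in\HH$ and large $N$, we have $cN^m\leqslant\cnt(T_h;N)\leqslant CN^m$.
If $d=2$ and $\Omega_h$ is conformally equivalent to $\{\varrho<|z|<1\}$, then
\[
\cnt(T_h;N)=\frac{2N}{\log(1/\varrho)}+O(1).
\]
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{eq:ej}.
For the lower bound, let $\psi\neq0$ lie in the span of the Laplace--Beltrami eigenfunctions of $\Gamma_h$ with eigenvalue at most $k^2$, a space of dimension at least $ck^m$.
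Let $w$ be harmonic with $w=\psi$ on $\Gamma_h$ and $w=0$ on $\Sigma$.
Then $\phi=(\dn w+\alpha w)|_{\Gamma_h}$ satisfies $\|\phi\|\leqslant Ck\|\psi\|$, and
\begin{equation}\label{eq:Tstar}
\int_{\Gamma_h}\phi\,T_hf=-\int_\Sigma f\,\dn w .
\end{equation}
Put $H(t)=\int_{\Gamma^t}w^2$ and $E(t)=\int_{\Omega_h\setminus\mathcal L_t}|\nabla w|^2=-\int_{\Gamma^t}w\,\partial_tw$.
Rellich's identity in $\Omega_h\setminus\mathcal L_t$, with $\partial_t$ cut off beyond $t_0$, gives $-E'\geqslant2\int_{\Gamma^t}(\partial_tw)^2-CE$.
As $H'=-2E+O(H)$, we get $(E/H)'\leqslant CE/H$.
Thus $E/H\leqslant Ck$ on $[0,t_0]$, and $H(t_0)\geqslant e^{-Ck}H(0)$.
By \eqref{eq:cauchy}, $\|\dn w\|_{L^2(\Sigma)}\geqslant e^{-Ck}\|\phi\|$.
In view of \eqref{eq:Tstar}, $\cnt(T_h;Ck)\geqslant ck^m$.

In the planar case, the conformal map is smooth up to the boundary and turns $\alpha$ into a smooth positive function $\tilde\alpha$ on the inner circle.
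Up to bounded invertible factors, $T_h$ equals $(\mathcal N+\tilde\alpha)^{-1}\mathcal N\,T^0$.
Here $\mathcal N>0$ is the Dirichlet-to-Neumann map of the inner circle with zero data on the outer one, and $T^0$ is the transfer operator for the Neumann condition.
The factor $(\mathcal N+\tilde\alpha)^{-1}\mathcal N$ is invertible on $L^2$, and $T^0$ multiplies $e^{il\theta}$ by $2\varrho^{|l|}/(1+\varrho^{2|l|})$.
\end{proof}

\section{Second-order analysis}\label{sec:second}

\subsection{Structure of the second shape derivative}

For a finite real sum $\Phi=\sum_if_i\otimes\phi_i$, put $u_i=T_hf_i$, $p_i=T_h\phi_i$, and
\begin{equation}\label{eq:S}
S(x,y)=\sum_i\big(u_i(x)p_i(y)+p_i(x)u_i(y)\big).
\end{equation}
We differentiate \eqref{eq:grad} in a direction $W$.
The derivative of a trace is $u'+W\nn\cdot\nabla u$, and the Robin condition expresses $\nn\cdot\nabla u$ through $u$ and $\nabla_\tau u$.
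By \eqref{eq:uprime},
\begin{equation}\label{eq:P}
\frac{d}{dt}\Big|_{t=0}G_{h+tW}(\Phi)=P_SW:=\mathcal D_SW-\mathcal J_h\sum_i\big(B_{p_i}\GG B_{u_i}^*+B_{u_i}\GG B_{p_i}^*\big)(\beta W).
\end{equation}
Here $\mathcal D_S$ is a real differential operator of order at most two.
Its coefficients are linear in the derivatives of $S$ of order at most three on the diagonal.
Only the variation of $\kappa$ contributes to its second-order part, which is that of $-\frac\alpha2\mathcal J_h\beta S(x,x)\Delta_\tau$.

If $k(x,y)$ is the Schwartz kernel of $\GG$, the sum in \eqref{eq:P} has kernel
\begin{equation}\label{eq:kernel}
\langle\nabla_x\nabla_yk,\nabla_x\nabla_yS\rangle+q(y)\nabla_xk\cdot\nabla_xS+q(x)\nabla_yk\cdot\nabla_yS+q(x)q(y)kS .
\end{equation}
So $P_S$ depends only on $S$, and \eqref{eq:P} defines it for arbitrary smooth $u_i$ and $p_i$.

The Dirichlet-to-Neumann map of a smooth boundary is a classical pseudodifferential operator with principal symbol $|\xi|$ \cite[Ch.~7, Sec.~11]{Tay11}.
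For $d=2$ it equals $|D|$ in arclength, modulo a smoothing operator \cite{GPPS14}.
Hence $\GG$ is classical with principal symbol $|\xi|^{-1}$, and for $d=2$ its full symbol in arclength is $(|\xi|+\alpha)^{-1}$.
It follows that $P_S$ is classical of order two.
In a chart, let $\sigma_\ell(x,\xi)$, $\ell=2,1,0,\dots$, be the homogeneous components of its symbol.
By the composition formula, each is a finite linear combination of derivatives of $S$ at $(x,x)$, with smooth coefficients.

\subsection{Recovering the jets of $S$ from the symbol}

Since $S$ is symmetric, it has a Taylor expansion
\[
S(x+z/2,x-z/2)\sim\sum_{j\text{ even}}S_j(x;z),
\]
with $S_j$ a homogeneous polynomial of degree $j$ in $z$.
Set $\ell(0)=2$ and $\ell(2)=1$.
For even $j\geqslant4$, set $\ell(j)=3-j$ if $d=3$, and $\ell(j)=1-j$ if $d=2$.

\begin{proposition}\label{prop:symbol}
If $S_i\equiv0$ for $i<j$, then $P_S$ has order at most $\ell(j)$, and
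\[
\operatorname{Re}\sigma_{\ell(j)}(x,\xi)=|\xi|^{\ell(j)-j}\widetilde S_j(x;\xi).
\]
Here $|\xi|$ is taken in the metric of $\Gamma_h$, and $S_j(x;\cdot)\mapsto\widetilde S_j(x;\cdot)$ is a linear automorphism of the homogeneous polynomials of degree $j$.
\end{proposition}

\begin{proof}
We use coordinates orthonormal at $x$ and omit the non-zero factor $-\mathcal J_h\beta$.
The nonlocal part has order at most one, so the case $j=0$ follows from the form of $\mathcal D_S$.

For $j=2$, the operator $\mathcal D_S$ is real and of order at most one, so its first-order symbol is imaginary.
The nonlocal part has principal symbol
\[
2\sum_i\frac{(\nabla u_i\cdot\xi)(\nabla p_i\cdot\xi)}{|\xi|}=-\frac{2S_2(x;\xi)}{|\xi|}.
\]

For $j\geqslant4$ we have $\mathcal D_S=0$, and we use \eqref{eq:kernel}.
Multiplying a kernel by $(x-y)^a$ applies $(i\partial_\xi)^a$ to its symbol.

\emph{The case $d=3$.}
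The last three terms of \eqref{eq:kernel} have order at most $1-j$, and the first has order at most $3-j$.
The leading singularity of $k$ is $(2\pi|z|)^{-1}$.
So the principal symbol is the Fourier transform of
\[
\frac1{2\pi}\sum_{a,b}\partial_a\partial_b|z|^{-1}\,\partial_a\partial_bS_j=\frac{3j(j-1)S_j-|z|^2\Delta S_j}{2\pi|z|^5}.
\]
The polynomials $|z|^je^{il\theta}$, with $l$ even and $|l|\leqslant j$, form a basis.
The numerator multiplies each of them by $2j^2-3j+l^2>0$.
Away from the origin, the Fourier transform of $|z|^{j-5}e^{il\theta}$ is $c_{jl}|\xi|^{3-j}e^{il\theta}$, with $c_{jl}=c_{j,-l}$ real.
If $c_{jl}$ vanished, then $|z|^{j-5}e^{il\theta}$ would be a polynomial.
This is impossible, because it is even and homogeneous of odd degree.

\emph{The case $d=2$.}
In arclength, the symbols of $\partial_x\partial_yk$ and of $\partial_xk$ (or $-\partial_yk$) are
\[
|\xi|-\alpha+\frac{\alpha^2}{|\xi|+\alpha}\qquad\text{and}\qquad i\operatorname{sgn}\xi\,\Big(1-\frac{\alpha}{|\xi|+\alpha}\Big).
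\]
They are differentiated at least $j-2\geqslant2$ and $j-1$ times, respectively, which removes their piecewise polynomial parts.
The last three terms of \eqref{eq:kernel} therefore have order at most $-j$.
The first has principal symbol $\pm\alpha^2j!\,S_j(x;1)|\xi|^{1-j}$, and $\alpha\neq0$.
\end{proof}

Fix finitely many open coordinate cubes $Q^c$, $c=1,2,\dots$, that cover $\Gamma_0$, each relatively compact in its chart. Put
\[
[S]_L=\max_c\max_{|a|+|b|\leqslant L}\ \sup_{x\in Q^c}|\partial_x^a\partial_y^bS(x,x)| .
\]
Let $\Theta_L$ consist of $L+1$ pairwise non-parallel unit vectors of $\mathbb R^2$ if $d=3$, and let $\Theta_L=\{1\}$ if $d=2$.

\begin{corollary}\label{cor:symbol}
For each $L\geqslant1$ there are $s$ and $C$ such that
\[
[S]_L\leqslant C\max_c\ \max_{1-L\leqslant\ell\leqslant2}\ \max_{\theta\in\Theta_L}\|\sigma_\ell(\cdot,\theta)\|_{C^s(Q^c)} .
\]
\end{corollary}

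\begin{proof}
The function $\operatorname{Re}\sigma_{\ell(j)}$ is a linear differential expression in finitely many $S_i$.
Apply Proposition \ref{prop:symbol} to functions $S$ that are polynomials in the chart.
It shows that this expression is $|\xi|^{\ell(j)-j}\widetilde S_j$ plus terms involving only the $S_i$ with $i<j$.
A homogeneous polynomial of degree $j\leqslant L$ is determined by its values on $\Theta_L$.
We can therefore solve successively for $S_0,S_2,\dots$, losing finitely many derivatives at each step.
\end{proof}

\section{Degree of ill-posedness with finitely many measurements}\label{sec:finite}

The main result of this section is the following.

\begin{theorem}\label{thm:finite}
Let $f_1,\dots,f_M\in L^2(\Sigma)$ be linearly independent.
For almost every $h\in\U$, every $\delta\in(0,1)$, and all $N\geqslant N_0(h,F,\delta)$,
\begin{equation}\label{eq:main}
(1-\delta)M\,\cnt\big(T_h;(1-\delta)N\big)\leqslant\cnt(A_h^F;N)\leqslant M\,\cnt\big(T_h;(1+\delta)N\big).
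\end{equation}
The upper bound holds for every $h\in\U$.
If $d=2$ and $\Omega_0$ is doubly connected, then for almost every $h$ the eigenvalues of $d^2J_F(h)$ satisfy
\[
\lim_{j\to\infty}\lambda_j^{1/j}=\varrho^{1/M},
\]
where $\Omega_h$ is conformally equivalent to $\{\varrho<|z|<1\}$.
\end{theorem}

The proof is given at the end of the section.
We first show that $S$ controls the adjoint states $p_i$, and then that a small ripple makes $S$ visible in the gradient.

\subsection{An inequality of Korn type}

\begin{lemma}\label{lem:korn}
Given $F$ as in Theorem \ref{thm:finite} and $\HH$, there are $L$, $C$ and a finite set $Y\subset\Gamma_0$ with the following property.
Let $h\in\HH$ and $u_i=T_hf_i$.
If all derivatives of $p\in C^\infty(\Gamma_0)^M$ of order at most $L$ vanish on $Y$, then the function \eqref{eq:S} satisfies $\|p\|_{L^\infty}\leqslant C[S]_L$.
\end{lemma}

\begin{proof}
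Write $u=(u_1,\dots,u_M)$.
We claim that the tangential derivatives $\partial^au(x)$, $|a|\geqslant0$, span $\mathbb R^M$ at each point $x$.
Otherwise, the trace of a non-trivial combination $v$ of the states is flat at $x$.
By the Robin condition and the equation, all derivatives of $v$ vanish at $x$.
In boundary normal coordinates, $e^{-\alpha t}v$ has zero normal derivative.
Its even reflection solves an elliptic equation with Lipschitz leading coefficients and bounded lower-order ones.
A solution of such an equation that vanishes to infinite order at a point vanishes nearby \cite[Thm.~17.2.6]{Hor85}.
Hence $v\equiv0$, contradicting the independence of the $f_i$.

By compactness, derivatives of order at most some $L_0$ suffice for all $x$ and all $h\in\HH$.
We can then subdivide the $Q^c$ into small cubes, independent of $h$, with the following property.
For each $h$ and each cube, there are $|a_1|,\dots,|a_M|\leqslant L_0$ such that the matrix $\mathsf U$ with rows $\partial^{a_i}u$ has a uniformly bounded inverse on the cube.
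Let $Y$ be the set of centers and $L=2L_0+1$.

On one cube, let $\mathsf P$ have rows $\partial^{a_i}p$, and put $Z=-\mathsf U^{-1}\mathsf P$ and $r_b=(\partial_x^{a_i}\partial_y^bS(x,x))_i$.
By \eqref{eq:S}, $\mathsf U\,\partial^bp+\mathsf P\,\partial^bu=r_b$, that is,
\begin{equation}\label{eq:korn}
\partial^bp=Z\,\partial^bu+\mathsf U^{-1}r_b .
\end{equation}
Apply $\partial_k$ to this identity with $\partial^b=\partial^{a_i}$, and subtract the identity with $\partial^b=\partial_k\partial^{a_i}$.
This gives $|(\partial_kZ)\partial^{a_i}u|\leqslant C[S]_L$ for every $i$, so $|\nabla Z|\leqslant C[S]_L$.
As $Z$ vanishes at the center, $|Z|\leqslant C[S]_L$.
Now take $b=0$ in \eqref{eq:korn}.
\end{proof}

\subsection{A ripple that separates the measurements}

For $N\geqslant2$, put $K=\exp(\log^2N)$, so that every fixed power of $N$ is $K^{o(1)}$.
Let $\chi_c$ be supported in the $c$th chart and equal to one near $\overline{Q^c}$.
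In that chart, consider the linear phases
\[
\varphi(x)=\pm rR^c\,\theta\cdot x,\qquad\theta\in\Theta_L,\quad r=1,\dots,L+2 .
\]
We fix $R=R(L)$ so large that different phases have different differentials wherever the supports of their cutoffs meet.
Define the real function
\[
W_{L,N}=\sum_c\chi_c\sum_{\varphi}e^{iK\varphi},\qquad\|W_{L,N}\|_{C^s}\leqslant C_{L,s}K^s .
\]
It depends neither on the shape nor on the inputs.

\begin{proposition}\label{prop:ripple}
Let $F$, $\HH$ and $L$ be as in Lemma \ref{lem:korn}, let $N\geqslant N_0(F,\HH)$, and put $W=W_{L,N}$.
For each $h\in\HH$ there is a space $\mathcal E\subset L^2(\Sigma)^M$ of finite dimension at least $M\cnt(T_h;N)-C$ on which $\|T_h\phi\|\geqslant e^{-N}\|\phi\|$.
On this space, the operators $\mathcal Y(t)\phi=G_{h+tW}(\sum_if_i\otimes\phi_i)$ satisfy
\begin{align}
\|\mathcal Y(t)\phi\|&\leqslant K\|T_h\phi\|&&\text{for complex }|t|\leqslant K^{-4},\label{eq:Yup}\\
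\|\mathcal Y(t_*)\phi\|&\geqslant K^{-2L-9}\|T_h\phi\|&&\text{for }t_*=K^{-L-9}.\label{eq:Ylow}
\end{align}
\end{proposition}

\begin{proof}
Let $\mathcal E$ consist of those $\phi$ whose components lie in the span of the right singular vectors of $T_h$ with $s_j\geqslant e^{-N}$, and for which $p=T_h\phi$ satisfies the finitely many conditions of Lemma \ref{lem:korn}.
Normalize $\|p\|=1$.
All estimates below are uniform in $h$ and $\phi$.

By Lemma \ref{lem:freq}, each $C^s$ norm of $p$ is at most $K^{o(1)}$, and so is each seminorm of $P_S$.
For $|t|\leqslant K^{-4}$ we have $\|tW\|_{C^3}\leqslant C/K$.
Lemma \ref{lem:holo}, applied with the layer $\mathcal L_{1/N}$, then gives $\|\mathcal Y(t)\phi\|\leqslant K^{o(1)}$.
This proves \eqref{eq:Yup}.
By Cauchy's estimates,
\begin{equation}\label{eq:taylor}
\mathcal Y(t_*)\phi=\mathcal Y(0)\phi+t_*P_SW+O_{L^2}(K^{-2L-10+o(1)}).
\end{equation}

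Lemma \ref{lem:korn} and Corollary \ref{cor:symbol} provide a cube $Q^c$, an order $\ell_0\in[1-L,2]$ and $\theta\in\Theta_L$ for which $\|\sigma_{\ell_0}(\cdot,\theta)\|_{C^s(Q^c)}$ is bounded below by a positive constant.
The $C^{s+1}$ norm is at most $K^{o(1)}$, so by interpolation the supremum is at least $K^{-o(1)}$.
A bump function on a ball of radius $K^{-o(1)}$ then yields $v\in C_c^\infty(Q^c)$ with
\[
\Big|\int\sigma_{\ell_0}(x,\theta)v\,dx\Big|=1,\qquad\|v\|_{C^j}\leqslant K^{o(1)}\quad\text{for each }j .
\]

We use the standard expansion of a pseudodifferential operator on oscillating functions.
Up to an error $O(K^{-j})$ with $j$ arbitrarily large but fixed, $P_S(\chi e^{iK\varphi})=e^{iK\varphi}b_\varphi$ for each term $\chi e^{iK\varphi}$ of $W$.
The amplitude $b_\varphi$ is supported in $\operatorname{supp}\chi$, and each of its derivatives is at most $K^{2+o(1)}$.
For $\varphi_r=rR^c\theta\cdot x$, we have on $Q^c$
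\[
b_{\varphi_r}=\sum_{\ell=1-L}^{2}(KrR^c)^\ell\sigma_\ell(x,\theta)+O(K^{-L+o(1)}).
\]
The matrix $(r^\ell)$, with $1\leqslant r\leqslant L+2$ and $1-L\leqslant\ell\leqslant2$, is invertible.
Hence $|\int b_{\varphi_r}v\,dx|\geqslant K^{1-L}/C$ for some $r$.

Test \eqref{eq:taylor} against $ve^{-iK\varphi_r}$.
By non-stationary phase, $\mathcal Y(0)\phi$ and all the other phases contribute $O(K^{-j})$ for every $j$.
The main term has modulus at least $K^{-2L-8}/C$, and dominates the remainder.
Since $\|v\|\leqslant K^{o(1)}$, we obtain \eqref{eq:Ylow}.
\end{proof}

\subsection{Passage to almost every inclusion}

Ripples of amplitude $t_*$ cannot be summed in $C^\infty$.
The following form of Cartan's estimate lets us use much smaller ones.

\begin{lemma}\label{lem:cartan}
Let $\psi\leqslant0$ be subharmonic in the unit disc and $|z_0|\leqslant1/2$.
For every interval $I\subset[-1/2,1/2]$ with $0<|I|\leqslant1/2$,
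\[
\frac1{|I|}\int_I|\psi|\,dt\leqslant C\log(1/|I|)\,|\psi(z_0)| .
\]
\end{lemma}

\begin{proof}
By the Riesz decomposition \cite{Ran95}, $-\psi$ is the sum of a non-negative harmonic function and a Green potential.
Harnack's inequality handles the harmonic part, and also Green functions with pole $|\zeta|>3/4$.
For $|\zeta|\leqslant3/4$, the Green function is bounded below at $z_0$ by a positive constant, and its mean over $I$ is at most $C\log(1/|I|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
On a subspace of $L^2(\Sigma)^M$ of codimension $M\cnt(T_h;(1+\delta)N)$, we have $\|T_h\phi\|\leqslant e^{-(1+\delta)N}\|\phi\|$.
Interpolation with $\|T_h\phi\|_{H^s}\leqslant C_s\|\phi\|$ gives $\|T_h\phi\|_{H^1}\leqslant Ce^{-(1+\delta/2)N}\|\phi\|$.
By \eqref{eq:grad}, this proves the upper bound.

For the lower bound, let $\mathbb P$ be the law of
\[
\hat h=\sum_{L\geqslant1}\ \sum_{N\in\{2^3,3^3,\dots\}}t_{L,N}\,c_L\,e^{-\log^3N}\,W_{L,N},
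\]
where the $t_{L,N}$ are independent and uniform on $[-1,1]$.
Choose $c_L>0$ so small that the series converges in every $C^s$, uniformly in the $t_{L,N}$, and $|\hat h|\leqslant r_0/2$.
Fix $h_0\in\U$ and $\tau\in(0,1)$.
The possible values of $h=(1-\tau)h_0+\tau\hat h$ form a compact set $\HH$, and we take $L$ from Lemma \ref{lem:korn}.

Fix a large cube $N$ and freeze all variables except $t_{L,N}$.
Then $h$ moves on a segment.
Choose a point $h_1$ of the segment that maximizes $\cnt(T_h;N)$, and write $h=h_1+tW_{L,N}$.
The parameter $t$ is uniform on an interval $I\ni0$ of length $2\tau c_Le^{-\log^3N}$.

Apply Proposition \ref{prop:ripple} at $h_1$, equip $\mathcal E$ with the norm $\|T_{h_1}\phi\|$, and let $n=\dim\mathcal E$.
The function
\[
\psi(t)=\frac1n\log\big\|\textstyle\bigwedge^n\mathcal Y(t)\big\|-\log K=\displaystyle\frac1n\sum_{j=1}^n\log\frac{s_j(\mathcal Y(t))}{K}
\]
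is subharmonic for $|t|<K^{-4}$.
Every summand is non-positive by \eqref{eq:Yup}, and $|\psi(t_*)|\leqslant C\log^2N$ by \eqref{eq:Ylow}.
By Lemma \ref{lem:cartan}, the mean of $|\psi|$ over $I$ is at most $C\log^5N$.
So $|\psi(t)|\leqslant N^{1/2}$, except with probability at most $CN^{-1/2}\log^5N$.

When $|\psi(t)|\leqslant N^{1/2}$, at most $nN^{-1/4}$ singular values of $\mathcal Y(t)$ are below $e^{-N^{3/4}}$.
For real $t$, $\mathcal Y(t)$ is a restriction of $(A_h^F)^*$.
By the choice of $h_1$, we get
\begin{equation}\label{eq:BC}
\cnt(A_h^F;N+N^{3/4})\geqslant(1-N^{-1/4})\big(M\cnt(T_h;N)-C\big).
\end{equation}
The exceptional probabilities are summable over the cubes.
By the Borel--Cantelli lemma, \eqref{eq:BC} holds almost surely for all large cubes $N$.
The ratio of consecutive cubes tends to one and $\cnt(T_h;N)\to\infty$, so the lower bound in \eqref{eq:main} follows.
This holds for each $\tau$, and the event is Borel because singular values depend continuously on $h$.
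Fubini's theorem gives the assertion in the sense of Definition \ref{def:ae}.

In the planar case, Lemma \ref{lem:T} gives $\cnt(A_h^F;N)\sim2MN/\log(1/\varrho)$.
Since $\lambda_j=s_j^2$, this is the stated limit.
\end{proof}

\begin{remark}
In the plane, the condition $\alpha>0$ is essential.
For $\alpha=0$, in conformal coordinates, $G_h(e^{ij\theta}\otimes e^{il\theta})$ is a fixed weight times $e^{i(j+l)\theta}$ times a coefficient of size $O(|jl|\varrho^{|j|+|l|})$.
Thus $\cnt(A_h;N)\leqslant(2+o(1))N/\log(1/\varrho)$ for every smooth insulating cavity in a doubly connected conductor.
\end{remark}

\section{Degree of ill-posedness with all measurements}\label{sec:all}

\begin{theorem}\label{thm:all}
The following statements hold for all large $N$, with constants depending on $h$.
\begin{itemize}
\item[(a)] For every $h\in\U$, $\cnt(A_h;N)\leqslant CN^{2(d-1)}$.
\item[(b)] Let $\gamma\subset\Gamma_0$ be non-empty and open. For almost every $h\in\U$, there are spaces $X(N)\subset C_c^\infty(\gamma)$ with
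\[
\dim X(N)\geqslant c\Big(\frac{N}{\log^4N}\Big)^{2(d-1)},
\]
on which $\|A_hV\|\geqslant e^{-N}\|V\|$ and $\|\nabla_\tau V\|\leqslant N^2\|V\|$.
In particular, the eigenvalues of $d^2J_\infty(h)$ satisfy $\log(1/\lambda_j)=j^{1/(2d-2)+o(1)}$.
\item[(c)] If $\Gamma_h$ is real analytic, then $\cnt(A_h;N)\leqslant CN^{d-1}$.
\end{itemize}
\end{theorem}

By Weyl's law, a space on which $\|\nabla_\tau V\|\leqslant N^2\|V\|$ has dimension $O(N^{2(d-1)})$.
So, up to logarithms, the deformations in (b) oscillate no faster than their number requires.
Also, $\cnt(A_h^F;N)\leqslant\cnt(A_h;N+C_F)$.
Part (c) therefore shows that, at an analytic boundary, \eqref{eq:main} fails for all sufficiently large $M$.

For (b), the order $L$ of the jets must grow almost like $N$.
We control the constants at one shape with a flat patch, and then propagate the estimate.

\begin{proposition}\label{prop:flat}
Given $\gamma$, there is $h_\flat\in\U$ with the following property.
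For every large $L$, there are $h_L\in\U$, a finite-dimensional space $X_L\subset C_c^\infty(\gamma)$, and an integer $n_L\geqslant cL^{2m}$ such that
\[
\|h_L-h_\flat\|_{C^s}\leqslant C_se^{-L}\quad(s\geqslant0),\qquad s_{n_L}(A_{h_L}|_{X_L})\geqslant e^{-CL\log^2L},
\]
and $\|\nabla_\tau V\|\leqslant CL^2\log^3L\,\|V\|$ on $X_L$.
\end{proposition}

\subsection{Analysis on a flat patch}

Near a point of $\gamma$, the tangent plane is a normal graph over $\Gamma_0$.
Cutting off the graph function gives $h_\flat\in\U$ such that $\Gamma_{h_\flat}$ has a flat patch over $\gamma$.
In this subsection we take $\Gamma_{h_\flat}$ as the reference surface, and dilate so that $\alpha=1$.
We write $\Omega$ and $T$ for its conductor and transfer operator.

Choose Cartesian coordinates $(x,x_d)$ and $r\in(0,1/5)$ so that, with $Q_j=(-jr,jr)^m$,
\[
\Omega\cap\big(Q_5\times(-5r,5r)\big)=Q_5\times(0,5r).
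\]
Suppose that $w$ is harmonic in $O\times(0,5r)$, with $O\subset Q_5$ open, and that $\partial_dw=w$ on $O\times\{0\}$.
Odd reflection of $\partial_dw-w$ shows that
\begin{equation}\label{eq:reflect}
w(x,-t)=w(x,t)-2\int_0^te^{s-t}w(x,s)\,ds
\end{equation}
extends $w$ harmonically to $O\times(-5r,5r)$, with a comparable $L^2$ norm.
If $O=Q_2$, the trace of $w$ thus extends holomorphically to a fixed complex neighborhood $\mathcal V$ of $\overline Q_1$, and is bounded there by $C\|w\|_{L^2}$.

We use the parameters
\[
\epsilon=e^{-L\log^2L},\qquad\mu=\lceil L\log^3L\rceil .
\]
For every fixed $C$, both $\epsilon L^{CL}$ and $e^{-\mu/C}\epsilon^{-C}$ tend to zero.
The next lemma is a quantitative Runge approximation, obtained by duality as in \cite{RS19}.

\begin{lemma}\label{lem:runge}
For large $L$ and $|a|\leqslant L$, there is $f_a\in L^2(\Sigma)$ with $\|f_a\|\leqslant\epsilon^{-C}$ and $\|Tf_a-x^a\|_{C^2(Q_3)}\leqslant\epsilon$.
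\end{lemma}

\begin{proof}
The harmonic polynomial
\[
v=\sum_{k\geqslant0}\big((-\Delta_x)^kx^a\big)\Big(\frac{x_d^{2k}}{(2k)!}+\frac{x_d^{2k+1}}{(2k+1)!}\Big)
\]
satisfies $v=\partial_dv=x^a$ at $x_d=0$, and its $C^1$ norm in the box is at most $L^{CL}$.
For $\phi\in L^2(Q_3)$, let $w$ be the harmonic function that defines $\GG\phi$.
Then $T^*\phi=-\dn w|_\Sigma$ by \eqref{eq:Tstar}.

Take a cutoff $\zeta=\zeta_1(x)\zeta_2(x_d)$ supported in the box, with $\zeta_1=1$ on $Q_4$ and $\zeta_2=1$ near zero.
Since $\zeta v$ satisfies the Robin condition, Green's formula gives
\[
\int_{Q_3}\phi\,x^a=-\int_\Omega w\,\Delta(\zeta v).
\]
By \eqref{eq:reflect}, $w$ extends across $Q_5\setminus\overline Q_3$.
The set $\overline\Omega\cap\operatorname{supp}\nabla\zeta$ is compact in the enlarged domain.
So \eqref{eq:cauchy} and Young's inequality give
\[
\Big|\int_{Q_3}\phi\,x^a\Big|\leqslant L^{CL}\|T^*\phi\|^\vartheta\|\phi\|^{1-\vartheta}\leqslant\epsilon^2\|\phi\|+\epsilon^{-C}\|T^*\phi\| .
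\]
By the Hahn--Banach theorem, $x^a=e+Tf_a$ on $Q_3$, with $\|e\|\leqslant\epsilon^2$ and $\|f_a\|\leqslant\epsilon^{-C}$.
Moreover $\|e\|_{C^s}\leqslant C_s\epsilon^{-C}$, where the exponent does not depend on $s$.
Interpolation with a large $s$ gives $\|e\|_{C^2}\leqslant\epsilon$.
\end{proof}

On the patch, $\mathcal J=\beta=1$ and $q=-1$.
In the direction $W$, the variation of $\kappa$ is $\Delta W$, that of the metric is zero, and that of a trace is $u'+Wu$.
For $W$ supported in the patch, \eqref{eq:P} therefore reads there
\begin{equation}\label{eq:Pflat}
P_SW=-\sum_i\Big[\operatorname{div}(u_ip_i\nabla W)+2(B_{u_i}p_i)W+\big(B_{p_i}\GG B_{u_i}^*+B_{u_i}\GG B_{p_i}^*\big)W\Big].
\end{equation}
Let $\mathcal P_L$ be the space of real polynomials $S=\sum_{|a|,|b|\leqslant L}S_{ab}x^ay^b$ with $S_{ab}=S_{ba}$.
Its dimension is at least $cL^{2m}$.
For a polynomial, $|\cdot|_*$ denotes the Euclidean norm of its coefficients.

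For $S\in\mathcal P_L$, let $P_S^0$ be \eqref{eq:Pflat} with $\GG$ replaced by $\GG_0=(|D|+1)^{-1}$ on $\mathbb R^m$.
For a polynomial $b$ and $\xi\neq0$,
\begin{equation}\label{eq:G0}
\GG_0(be^{i\xi\cdot x})=e^{i\xi\cdot x}\sum_{a}\partial_\xi^a\big((|\xi|+1)^{-1}\big)\frac{(-i\partial_x)^ab}{a!}.
\end{equation}
This is the trace of the harmonic function $b(-i\partial_\xi)\big[e^{i\xi\cdot x-|\xi|x_d}/(|\xi|+1)\big]$, whose Robin data are $be^{i\xi\cdot x}$.
The symbol $\sigma_S(x,\xi)=e^{-i\xi\cdot x}P_S^0e^{i\xi\cdot x}$ is thus a polynomial in $x$ of degree at most $2L$.

We sample it at rational frequencies of integer length.
With $R=2L+6$, put
\[
\Xi=\{4\mu(R+i)\theta_j:0\leqslant i,j<R\},\qquad\theta_j=\frac{(R^2-j^2,\,2Rj)}{R^2+j^2}
\]
if $d=3$. If $d=2$, take $\theta_j=1$ instead.
Distinct points of $\Xi\cup(-\Xi)\cup\{0\}$ are at distance at least $2\mu$ in the maximum norm.

\begin{lemma}\label{lem:integer}
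There is a subspace $\mathcal S_L\subset\mathcal P_L$ of dimension $n_L\geqslant\frac12\dim\mathcal P_L$ on which
\[
\max_{\xi\in\Xi}|\sigma_S(\cdot,\xi)|_*\geqslant L^{-CL}|S|_* .
\]
On all of $\mathcal P_L$, the left-hand side is at most $L^{CL}|S|_*$.
\end{lemma}

\begin{proof}
Write $\xi=\rho\theta$ with $|\theta|=1$.
By induction on $|a|$,
\[
\rho^{|a|}(1+\rho)^{|a|+1}\partial_\xi^a\big((|\xi|+1)^{-1}\big)
\]
is an integer polynomial of degree at most $|a|$ in $\rho$ and at most $|a|$ in $\theta$.
Its coefficients are at most $L^{CL}$ when $|a|\leqslant L$.
Hence, for $S=x^ay^b+x^by^a$, the function $\rho^L(1+\rho)^{L+1}\sigma_S(x,\rho\theta)$ is a polynomial with Gaussian integer coefficients of size at most $L^{CL}$.
Its degree is at most $2L+3$ in $\rho$ and at most $L+2$ in $\theta$.

Let $\mathcal M$ send $S$ to the real and imaginary parts of the coefficients of all $\sigma_S(\cdot,\xi)$, $\xi\in\Xi$.
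Its entries are rational and at most $L^{CL}$, and each row has a common denominator at most $L^{CL}$.
If $\mathcal MS=0$, the degree bounds imply that $\sigma_S$ vanishes for all $\xi\neq0$.
(For $d=2$, negative $\xi$ are obtained by conjugation.)
Proposition \ref{prop:symbol}, whose proof applies unchanged to $P_S^0$, then shows successively that all $S_j$ vanish.
So $S=0$.

Thus, with $n=\dim\mathcal P_L$, some $n\times n$ minor of $\mathcal M$ is non-zero, and hence at least $L^{-CLn}$ in modulus.
The product of the singular values of $\mathcal M$ is at least as large, while each of them is at most $L^{CL}$.
At least half of them are therefore at least $L^{-3CL}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
\emph{The perturbed shape.}
Take $\chi\in C_c^\infty(Q_3)$ equal to one on $Q_2$, and put $W=\chi\sum_{\xi\in\pm\Xi}e^{i\xi\cdot x}$.
Let $S\in\mathcal S_L$ with $|S|_*=1$, and set $\Phi=\frac12\sum S_{ab}f_a\otimes f_b$.
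Then $\|\Phi\|\leqslant\epsilon^{-C}$.

The derivative of $G_{tW}(\Phi)$ at $t=0$ is given on $Q_1$ by \eqref{eq:Pflat}, with the traces $Tf_a$.
Only their values on $Q_3$ enter, and $\GG:L^2\to H^1$ is bounded.
So replacing $Tf_a$ by $x^a$ produces an error at most $\epsilon L^{CL}$ in $L^2(Q_1)$.
Next, on $Q_2$ the difference
\[
\GG B_{x^a}^*W-\sum_{\xi\in\pm\Xi}\GG_0B_{x^a}^*e^{i\xi\cdot x}
\]
is the trace of a harmonic function with zero Robin data and norm at most $L^{CL}$.
By \eqref{eq:reflect}, it is holomorphic in $\mathcal V$, with a bound of the same form.
Likewise, $G_0(\Phi)$ is holomorphic in $\mathcal V$ and bounded by $\epsilon^{-C}$.

By holomorphy in the shape, the second-order Taylor remainder in $t$ is at most $t^2\epsilon^{-C_1}$ for $|t|\leqslant\epsilon$.
Fix $t=\epsilon^{C_1+1}$, which does not depend on $S$.
On $Q_1$ we obtain
\begin{equation}\label{eq:flatexp}
G_{tW}(\Phi)=t\sum_{\xi\in\pm\Xi}\sigma_S(x,\xi)e^{i\xi\cdot x}+b_0+O_{L^2}(t\epsilon L^{CL}),\qquad\sup_{\mathcal V}|b_0|\leqslant\epsilon^{-C},
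\end{equation}
with $b_0$ holomorphic.

\emph{The test space.}
Take $\chi_1\in C_c^\infty(Q_1;[0,1])$ equal to one on $Q_{1/2}$.
Let $X_L$ consist of the real functions of the form
\begin{equation}\label{eq:XL}
V=\chi_1e^{-\mu|x|^2}\sum_{\xi\in\pm\Xi}b_\xi(x)e^{i\xi\cdot x},\qquad\deg b_\xi\leqslant2L .
\end{equation}
We need two estimates, for $\mu'\in\{\mu,2\mu\}$.
If $b$ is holomorphic in $\mathcal V$ and $|\zeta|_\infty\geqslant2\mu$, then
\begin{equation}\label{eq:contour}
\Big|\int_{Q_1}b\,e^{-\mu'|x|^2+i\zeta\cdot x}\,dx\Big|\leqslant Ce^{-c\mu}\sup_{\mathcal V}|b| .
\end{equation}
To see this, shift a coordinate $x_j$ with $|\zeta_j|\geqslant2\mu$ by $iy\operatorname{sgn}\zeta_j$, where $y>0$ is small and fixed.
The exponential is at most $e^{-2\mu y(1-y)}$ on the shifted contour, and at most $e^{-\mu(r^2-y^2)}$ on its sides.
Inserting $\chi_1$ changes the integral by an error of the same form.
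Secondly, Markov's inequality on a cube of side $\mu^{-1/2}$ gives
\begin{equation}\label{eq:gram}
\int_{Q_{1/2}}|b|^2e^{-\mu'|x|^2}dx\geqslant L^{-CL}|b|_*^2\qquad(\deg b\leqslant2L).
\end{equation}

Choose $\xi$ attaining the maximum in Lemma \ref{lem:integer}, and test \eqref{eq:flatexp} against
\[
\chi_1e^{-\mu|x|^2}\overline{\sigma_S(x,\xi)}\,e^{-i\xi\cdot x}.
\]
The real and imaginary parts of this function lie in $X_L$ and have norm at most $L^{CL}$.
By \eqref{eq:gram}, the term with frequency $\xi$ contributes at least $tL^{-CL}$.
By \eqref{eq:contour}, all other terms together contribute at most $e^{-c\mu}\epsilon^{-C}+t\epsilon L^{CL}$, which is negligible in comparison.
So the projection of $G_{tW}(\Phi)$ onto $X_L$ has norm at least $\epsilon^C$.
In particular $S\mapsto\Phi$ is injective on $\mathcal S_L$, and $s_{n_L}(A_{tW}|_{X_L})\geqslant\epsilon^{C}$.

\emph{The gradient bound.}
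In computing $\|V\|^2$ and $\|\nabla V\|^2$ from \eqref{eq:XL}, we may drop the cross terms, by \eqref{eq:contour}, and then remove the cutoff.
The error is at most $e^{-c\mu}L^{CL}\sum|b_\xi|_*^2$, which is negligible by \eqref{eq:gram}.
Each $b_\xi e^{-\mu|x|^2}$ is a combination of eigenfunctions of $-\Delta+4\mu^2|x|^2$ with eigenvalues at most $CL\mu$, and $|\xi|\leqslant CL\mu$.
Hence $\|\nabla V\|\leqslant CL\mu\|V\|$.

\emph{Return to $\Gamma_0$.}
Undo the dilation and write the perturbed surface as $\Gamma_{h_L}$.
Then $\|h_L-h_\flat\|_{C^s}\leqslant C_se^{-L}$.
Variations in the two descriptions correspond when they give the same normal velocity.
They are thus related by a diffeomorphism and a positive multiplier, both bounded in $C^1$ together with their inverses, uniformly in $L$.
Transporting $X_L$ in this way changes only the constants, and the supports lie in $\gamma$.
\end{proof}

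\subsection{Propagation to almost every inclusion}

We use the fact that a subharmonic function on a planar domain, if not identically $-\infty$, is finite almost everywhere on each line segment in the domain \cite{Ran95}.

\begin{proof}[Proof of Theorem \ref{thm:all}]
(a) By \eqref{eq:Gij}, discarding the tensors $e_i\otimes e_j$ with $\max(i,j)>CN^m$ changes $G_h$ by less than $e^{-N}$.

(c) Solutions of the homogeneous Robin problem are analytic up to an analytic boundary \cite[Sec.~6.7]{Mor66}.
Apply Baire's theorem to the map from sources in the collar of $\Sigma$ to traces on $\Gamma_h$.
It shows that the traces extend to a fixed complex neighborhood of $\Gamma_h$, with bounds controlled by the $L^2$ norm of the source.
By \eqref{eq:ej} and \eqref{eq:grad}, $G_h(\Phi)/\mathcal J_h$ extends to a fixed complex neighborhood with bound $C\|\Phi\|$.
Piecewise Taylor polynomials of degree $CN$ in $m$ variables then approximate $G_h$ within less than $e^{-N}$, by an operator of rank $O(N^m)$.

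(b) For $L=2^k$, put $w_k=h_L-h_\flat$ and
\[
\psi_k(h)=\frac1{n_L}\log\big\|\textstyle\bigwedge^{n_L}(A_h|_{X_L})\big\|,\qquad\displaystyle\Psi=\sum_{k\geqslant k_0}2^{-k}k^{-4}\psi_k .
\]
The $\psi_k$ are plurisubharmonic on $\mathcal O$ and bounded above by $\log\|A_h\|$.
So the restriction of $\Psi$ to a domain in a complex line is subharmonic or identically $-\infty$.
By Proposition \ref{prop:flat}, $\psi_k(h_\flat+w_k)\geqslant-C2^kk^2$.

We first find one real shape at which $\Psi$ is finite.
Take a ball in $\mathcal O$ with center $h_\flat$ and radius $r_1$, on which $A_h$ is bounded and whose smooth real points lie in $\U$.
Choose $k_0$ so that $\sum_{k\geqslant k_0}\|w_k\|_{C^3}\leqslant r_1/10$.
With independent uniform angles $\theta_k$, let
\[
\zeta=h_\flat+\sum_{k\geqslant k_0}2e^{i\theta_k}w_k .
\]
The law of the sum of the terms with index different from $k$ is rotation invariant.
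The sub-mean inequality, followed by the Poisson inequality in the remaining variable, gives
\[
\mathbb E\,\psi_k(\zeta)\geqslant\mathbb E\,\psi_k(h_\flat+2e^{i\theta_k}w_k)\geqslant3\psi_k(h_\flat+w_k)-C\geqslant-C2^kk^2 .
\]
Hence $\mathbb E\,\Psi(\zeta)>-\infty$.
Pick a value $\zeta=h_\flat+v_1+iv_2$ with $\Psi(\zeta)>-\infty$, where $v_1$ and $v_2$ are real and smooth.
The function $z\mapsto\Psi(h_\flat+v_1+zv_2)$ is subharmonic for $|z|<2$ and finite at $z=i$.
So it is finite at some real $z$, which gives $h_*\in\U$ with $\Psi(h_*)>-\infty$.

Let $\mathbb P$ be the Dirac mass at $h_*$.
For any $h_0\in\U$, the function $\tau\mapsto\Psi((1-\tau)h_0+\tau h_*)$ is subharmonic in a connected complex neighborhood of $[0,1]$, and finite at $\tau=1$.
Therefore $\Psi(h)>-\infty$ for almost every $h$.

For such $h$, we have $\psi_k(h)\geqslant-C2^kk^4$ for all $k\geqslant k_0$.
All singular values are at most $\|A_h\|$.
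So at least $n_L/2$ singular values of $A_h|_{X_L}$ are at least $\exp(-C'2^kk^4)$.
Given $N$, take the largest $k$ with $C'2^kk^4\leqslant N$, and let $X(N)$ be spanned by the corresponding right singular vectors.
Then $L=2^k$ is comparable to $N/\log^4N$, and $CL^2\log^3L\leqslant N^2$ for large $N$.
The statement about $\lambda_j$ follows from this and (a).
\end{proof}

\begin{remark}\label{rem:sobolev}
Let $A$ be $A_h$ or $A_h^F$.
If $V$ lies in the span of the right singular vectors with $s_j\geqslant e^{-N}$, then $V=A^*\Phi$ with $\|\Phi\|\leqslant e^N\|V\|$.
By \eqref{eq:Gij}, $\|V\|_{C^s}\leqslant C_se^N\|V\|$ for every $s$.
Interpolation gives $\|V\|_{H^s}\leqslant C_{s,\delta}e^{\delta N}\|V\|$ for all $\delta>0$.
Our eigenvalue asymptotics are therefore unchanged if the Hessian is represented in $H^s(\Gamma_0)$, $s\geqslant0$, for instance in $H^{1/2}$ as in \cite{AR24}.
\end{remark}

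\subsection{The number of distinguishable inclusions}

Fix $h_0\in\U$, $k\geqslant3$ and $b>0$, and let $\mathcal B=\{h\in\U:\|h-h_0\|_{C^k}<b\}$.
Let $\mathsf H_F(N)$ be the logarithm of the largest number of shapes in $\mathcal B$ whose data $(\Lambda_hf_i)_i$ differ pairwise by more than $e^{-N}$ in $L^2(\Sigma)^M$.
Define $\mathsf H_\infty(N)$ in the same way, with the Hilbert--Schmidt distance between the maps $\Lambda_h$.

\begin{corollary}\label{cor:entropy}
There are $c,C>0$, independent of $M$ and of the linearly independent inputs $F$, such that
\[
cMN^d\leqslant\mathsf H_F(N)\leqslant CMN^d\qquad(N\geqslant N_0(F)).
\]
Moreover, for all large $N$,
\[
\frac{cN^{2d-1}}{(\log N)^{8(d-1)}}\leqslant\mathsf H_\infty(N)\leqslant CN^{2d-1}.
\]
\end{corollary}

\begin{proof}
The upper bounds follow Mandache's argument \cite{Man01}.
By \eqref{eq:factor} and \eqref{eq:ej}, the data are determined within $e^{-N}/4$ by $CMN^m$, respectively $CN^{2m}$, bounded coefficients in the basis $(e_j)$.
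It suffices to round each of these to precision $e^{-2N}$.

For the lower bounds, choose $h\in\mathcal B$ satisfying Theorem \ref{thm:finite}, respectively Theorem \ref{thm:all}(b), and let $A$ be the corresponding derivative.
In the first case, the proof of that theorem provides $h$ in a compact subset of $\mathcal B$ independent of $F$, so the constant in Lemma \ref{lem:T} is uniform.

Let $X$ be spanned by the right singular vectors of $A$ with $s_j\geqslant e^{-N}$, and consider its $L^2$ ball of radius $e^{-3N}$.
By Remark \ref{rem:sobolev}, every $V$ in this ball satisfies $\|V\|_{C^k}\leqslant Ce^{-2N}$.
So $h+V\in\mathcal B$, and the derivative of the data at $h+V$ differs from $A$ by $O(e^{-2N})$.
For large $N$, the data of $h+V$ and $h+V'$ thus differ by at least $\frac12e^{-N}\|V-V'\|$.
The ball contains at least $(e^N/3)^{\dim X}$ points at mutual distance at least $3e^{-4N}$.
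Hence the entropy at $5N$ is at least $(N-\log3)\,\cnt(A;N)$, and the two theorems complete the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Two suitable measurements determine a Robin inclusion, and with it all further measurements.
At finite precision, further measurements are nevertheless far from redundant.
For almost every smooth inclusion, each independent input adds a full share of Hessian eigenvalues, and the complete data double the exponent in the number of resolved deformations.
For analytic inclusions, the gain is bounded by a constant factor.

These results are asymptotic as the noise level tends to zero.
We have not estimated the level at which they set in, so they do not by themselves account for the particular experiments of \cite{AR24}.
They count resolved directions and distinguishable shapes, and do not improve the worst-case modulus of stability.
It remains open whether the logarithmic loss in Theorem \ref{thm:all}(b) can be removed, and how the exponent depends on the regularity of the boundary between the analytic and the smooth class.

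\end{document}
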